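\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newcommand{\ve}{\varepsilon}
\newcommand{\thetam}{\theta_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf A shooting proof of existence for a model of debt\\ with bankruptcy risk and currency devaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the existence theorem of Capuani, Gilmore and Nguyen for the Hamilton-Jacobi system of a debt management problem with positive volatility, a positive salvage rate and a bounded devaluation rate. The system is solved on compact subintervals of $]0,x^*[$ by choosing two initial slopes, and the limit is taken along a convergent sequence of Cauchy data in $\R^4$. One comparison lemma gives the range of the solution and all four boundary conditions. As in the original proof, the solution is continuous on $[0,x^*]$ and $C^2$ in the interior, the value function is increasing, and there is no devaluation below an explicit level of debt. An example shows that $C^2$ regularity up to $x^*$ can fail.
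\end{abstract}

\section{Introduction}

We are concerned with the system
\begin{equation}\label{sys}
\begin{cases}
(r+\rho(x))V~=~\rho(x)B+H(x,V',p)+\dfrac{\sigma^2x^2}{2}V'',\\[8pt]
(r+\lambda+v(x))p-(r+\lambda)~=~\rho(x)[\theta(x)-p]+H_\xi(x,V',p)\,p'+\dfrac{\sigma^2x^2}{2}p'',\\[8pt]
v(x)~=~\displaystyle\argmin_{\omega\geq 0}\{c(\omega)-\omega xV'(x)\},
\end{cases}
\end{equation}
on the interval $]0,x^*[$, together with the boundary conditions
\begin{equation}\label{BC}
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta(x^*).
\end{equation}
It was derived in \cite{CGN} to describe an equilibrium between an indebted state and its risk-neutral creditors. When the ratio of debt to income is $x$, the state expects a total cost $V(x)$, sells its bonds at the price $p(x)$, and devalues its currency at the rate $v(x)$. Both endpoints are singular: the diffusion vanishes at $0$, and the bankruptcy risk $\rho$ blows up at $x^*$.

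The model combines features of those of Nu\~no and Thomas \cite{NT} and of Bressan and Nguyen \cite{BN}. Without bankruptcy risk or devaluation, solutions were constructed by Bressan, Marigonda, Nguyen and Palladino \cite{BMNP}. Bankruptcy risk was included in \cite{BJ}, and devaluation in \cite{MN}. Existence for the full problem \eqref{sys}--\eqref{BC} is the main theorem of Capuani, Gilmore and Nguyen \cite[Theorem 3.1]{CGN}, and theirs is the only earlier proof that we know. Like \cite{BMNP,MN}, they add a small viscosity and find a steady state of a parabolic system by Amann's theory of invariant sets \cite{Amann}. They then remove the viscosity through uniform estimates on first and second derivatives. The condition on $p$ at $x^*$ takes a further argument with several cases.

The purpose of this note is to prove the same theorem by elementary ODE methods. Under the assumptions of Section 2.1, which are implied by those of \cite{CGN}, we show that
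\begin{itemize}
\item {\it the problem \eqref{sys}--\eqref{BC} has a solution, continuous on $[0,x^*]$ and $C^2$ in $]0,x^*[$, with $0\leq V'\leq M^*$ for an explicit constant $M^*$. In particular $v(x)=0$ whenever $x\leq c'(0)/M^*$.}
\end{itemize}

The proof rests on two observations. First, each of the unknowns $w=V$ and $w=p$ satisfies an equation
\[
\frac{\sigma^2x^2}{2}w''+b\,w'~=~k\,(w-f),
\]
in which $b$ and $f$ are bounded regardless of the other unknown. A large initial slope therefore makes $w$ overshoot its target, whatever the other slope is. This fact both solves the problem on $[\ve,x^*-\ve]$ and supplies the compactness needed as $\ve\to0$. Second, the four values in \eqref{BC} are exactly the limits of $f$ at the endpoints, so that a single comparison argument recovers all of them. No viscosity, parabolic equation or fixed point theorem in a function space is involved.

Several ingredients are borrowed. The constant bounds on $V$ and $p$, the barrier $x^\gamma$ at the origin, and the way $V'$ is bounded from above come from \cite{BMNP,MN,CGN}; they are proved again here. Truncation and slope estimates of Bernstein-Nagumo type are classical for two-point problems \cite{DH}, as is the exhaustion of a singular interval by compact ones. Theorems of Miranda type have been applied to other second order systems, for instance in \cite{KS}.

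Section 2 recalls the model and proves the properties of $H$ that we need. Section 3 contains the existence proof, followed by an example on the regularity at $x^*$.

\section{The model and its system of Hamilton-Jacobi equations}

\subsection{The model}

We refer to \cite[Section 2]{CGN} for the derivation. The constants are the interest rate $r>0$, the repayment rate $\lambda\geq0$, the growth rate $\mu\in\R$, the volatility $\sigma>0$, the bankruptcy cost $B>0$, the bankruptcy threshold $x^*>0$, and a bound $0<\vmax<+\infty$ on devaluation. The borrower spends a fraction $u\in[0,1[$ of its income on the debt, at a cost $L(u)$, and devalues at a rate $v\in[0,\vmax[$, at a cost $c(v)$. Its debt-to-income ratio then obeys $dx=g\,dt-\sigma x\,dW$, where
\[
g(x,p,u,v)~=~\Big(\frac{\lambda+r}{p}-\lambda+\sigma^2-\mu-v\Big)x-\frac up\,.
\]
Bankruptcy occurs with intensity $\rho(x)$ and leaves the lenders a fraction $\theta(x)$ of their capital. We assume:
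{\it
\begin{itemize}
\item[\bf(A1)] $\theta:[0,x^*]\to\,]0,1]$ is continuous and non-increasing.
\item[\bf(A2)] $\rho:[0,x^*[\,\to[0,+\infty[$ is continuous and non-decreasing, $\rho(0)=0$, and $\rho(x)\to+\infty$ as $x\to x^*$.
\item[\bf(A3)] $L\in C^2([0,1[)$ and $c\in C^2([0,\vmax[)$ vanish at $0$ and tend to $+\infty$ at the right ends of their domains. Moreover $L',c'>0$ and $L'',c''\geq\delta_0$ for some $\delta_0>0$.
\end{itemize}
}
We set $c=+\infty$ on $[\vmax,+\infty[$. In \cite{CGN} it is also required that $\theta$ be locally Lipschitz and $\rho$ be $C^1$ on $[0,x^*[$, and the proof there uses $\theta(0)=1$. None of this is needed below. If devaluation is forbidden ($\vmax=0$), the same proof applies with $v\equiv0$.

\subsection{System of Hamilton-Jacobi equations}

The Hamiltonian in \eqref{sys} is
\begin{equation}\label{H}
H(x,\xi,p)~=~\min_{(u,v)\in[0,1[\times[0,\vmax[}\big\{L(u)+c(v)+g(x,p,u,v)\,\xi\big\}.
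\end{equation}

\begin{definition}\label{def}
A solution of class $C^2$ of \eqref{sys}--\eqref{BC} is a pair of functions $V,p$ in $C([0,x^*])\cap C^2(]0,x^*[)$ which satisfy \eqref{sys} in $]0,x^*[$ and take the values \eqref{BC}.
\end{definition}

This is the regularity established in \cite{CGN}. By Proposition \ref{example}, the theorem would be false if $C^2$ were required on the closed interval.

Define the constants
\[
\thetam:=\min\Big\{\theta(x^*),\frac{r+\lambda}{r+\lambda+\vmax}\Big\},\qquad
\kappa:=\frac{\lambda+r}{\thetam}+\sigma^2+|\mu|,\qquad
K:=(\kappa+\vmax)x^*+\frac1{\thetam}.
\]
By {\bf(A3)}, $L'$ and $c'$ are increasing bijections onto $[L'(0),+\infty[$ and $[c'(0),+\infty[$, and their inverses are Lipschitz with constant $1/\delta_0$. Hence the minimum in \eqref{H} is attained exactly at
\begin{equation}\label{uv}
\tilde u(\xi,p)=(L')^{-1}\big(\max\{\xi/p,\,L'(0)\}\big),\qquad
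\tilde v(x,\xi)=(c')^{-1}\big(\max\{x\xi,\,c'(0)\}\big),
\end{equation}
and the last equation of \eqref{sys} reads $v(x)=\tilde v(x,V'(x))$.

\begin{lemma}\label{lemH}
On $[0,x^*]\times\R\times[\thetam,1]$ the functions $\tilde v$, $H$ and $H_\xi$ are locally Lipschitz, and
\begin{gather}
H(x,0,p)=0,\qquad |H_\xi(x,\xi,p)|\leq K,\qquad H_\xi(x,\xi,p)\leq\kappa x,\label{H1}\\
H(x,\xi,p)~\leq~L(1/2)+(\kappa x-1/2)\,\xi\qquad\text{if }\xi\geq0.\label{H2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{uv}, the functions $\tilde u$, $\tilde v$, $G:=g(x,p,\tilde u,\tilde v)$ and $H=L(\tilde u)+c(\tilde v)+G\xi$ are locally Lipschitz, and $H(x,0,p)=0$. Fix $x,p$. Testing the minimum at each of two points $\xi,\zeta$ with the minimizer for the other gives
\[
G(\zeta)(\zeta-\xi)~\leq~H(\zeta)-H(\xi)~\leq~G(\xi)(\zeta-\xi),
\]
so $H_\xi=G$. Since $0<\frac{\lambda+r}{p}-\lambda\leq\frac{\lambda+r}{\thetam}$ and $p\leq 1$, all controls satisfy $|g|\leq K$ and $g\leq\kappa x-u$. This proves \eqref{H1}. The choice $(u,v)=(1/2,0)$ in \eqref{H} gives \eqref{H2}.
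\end{proof}

\section{Construction of solutions}

\subsection{Existence for the system of Hamilton-Jacobi equations}

The statement involves the constants
\[
x_0:=\min\Big\{\frac{x^*}3,\frac1{8\kappa}\Big\},\qquad
M_0:=\max\Big\{\frac B{x_0},~4L(1/2)+4B\rho(2x_0)\Big\},
\]
\[
M^*:=\Big(M_0+\frac{rB}K\Big)\exp\Big(\frac{2Kx^*}{\sigma^2x_0^2}\Big).
\]

\begin{theorem}[{\cite[Theorem 3.1]{CGN}}]\label{main}
Let {\bf(A1)--(A3)} hold. Then \eqref{sys}--\eqref{BC} has a solution $(V,p):[0,x^*]\to[0,B]\times[\thetam,1]$ of class $C^2$, in the sense of Definition \ref{def}. The function $V$ is monotone increasing, with $0\leq V'\leq M^*$ in $]0,x^*[$, and
\begin{equation}\label{v0}
v(x)~=~0\qquad\text{for all }x\in[0,x^*]\text{ with }x\leq\frac{c'(0)}{M^*}.
\end{equation}
\end{theorem}

We use two classical facts.
\begin{itemize}
\item[\bf(F1)] (See \cite{Hartman}.) Let $J$ be an open interval. Let $F:J\times\R^d\to\R^d$ be continuous and locally Lipschitz in the second variable, with $|F(x,y)|\leq C(x)(1+|y|)$ for a continuous function $C$. Then every Cauchy problem for $y'=F(x,y)$ has a unique solution on all of $J$. It depends continuously on the initial value, uniformly on compact subsets of $J$.
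\item[\bf(F2)] (Poincar\'e-Miranda \cite{Miranda}.) Let $\Phi:[-R,R]^2\to\R^2$ be continuous. If, for $i=1,2$, one has $\Phi_i\leq0$ on the side $s_i=-R$ and $\Phi_i\geq0$ on the side $s_i=R$, then $\Phi$ has a zero.
\end{itemize}

By the \emph{truncated system} we mean \eqref{sys} with the third argument of $H$ and $H_\xi$ replaced by $\hat p$, the point of $[\thetam,1]$ nearest to $p$. Solved for $V''$ and $p''$, it is a first order system for $(V,p,V',p')\in\R^4$. By Lemma \ref{lemH}, {\bf(F1)} applies to it on $J=\,]0,x^*[$.

Set $a(x):=\sigma^2x^2/2$. Along any solution of the truncated system, each component $w\in\{V,p\}$ satisfies
\begin{equation}\label{lin}
a\,w''+b\,w'~=~k\,(w-f),
\end{equation}
where $b,k,f$ are the following functions of $x$:
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|c|c|c}
w&b&k&f\\ \hline
V&\displaystyle\int_0^1H_\xi(x,tV',\hat p)\,dt&r+\rho&\dfrac{\rho B}{r+\rho}\\
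p&H_\xi(x,V',\hat p)&r+\lambda+v+\rho&\dfrac{r+\lambda+\rho\,\theta}{r+\lambda+v+\rho}
\end{array}
\]
For $w=V$, the function $f$ is non-decreasing with values in $[0,B[$. For $w=p$, it is a weighted mean of $\frac{r+\lambda}{r+\lambda+v}$ and $\theta$, and so takes values in $[\thetam,1]$. In both cases
\begin{equation}\label{coef}
|b|\leq K,\qquad b\leq\kappa x,\qquad r\leq k\leq r+\lambda+\vmax+\rho,\qquad |f|\leq D:=\max\{B,1\}.
\end{equation}
In the next two lemmas, $w$ is either component of any solution of the truncated system, and $0<\alpha<\beta<x^*$.

\begin{lemma}[Comparison]\label{comp}
Assume that $m_1\leq f\leq m_2$ on $[\alpha,\beta]$ for two constants $m_1,m_2$. Let $\psi\geq0$ be a $C^2$ function with $a\psi''+b\psi'\leq r\psi$ on $[\alpha,\beta]$. If the inequalities
\[
m_1-\psi~\leq~w~\leq~m_2+\psi
\]
hold at $\alpha$ and $\beta$, then they hold on $[\alpha,\beta]$.
\end{lemma}

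\begin{proof}
At a positive interior maximum of $h:=w-m_2-\psi$ we would have
\[
0~\geq~ah''+bh'~\geq~k(w-m_2)-r\psi~\geq~kh~>~0.
\]
The lower bound follows in the same way, with $h:=m_1-\psi-w$.
\end{proof}

\begin{lemma}[Overshooting]\label{over}
There is $R>0$, depending on $\alpha,\beta$ but not on the solution, such that if $|w(\alpha)|\leq D$ then
\[
w'(\alpha)\geq R~\Longrightarrow~w(\beta)>D,\qquad\qquad w'(\alpha)\leq-R~\Longrightarrow~w(\beta)<-D.
\]
\end{lemma}

\begin{proof}
Put
\[
C:=\frac{K+2D\,(r+\lambda+\vmax+\rho(\beta))}{a(\alpha)},\qquad R:=\Big(1+\frac{2D}{\beta-\alpha}\Big)e^{Cx^*},
\]
and let $w'(\alpha)\geq R$. Suppose that $w'\geq0$ on $[\alpha,y]\subseteq[\alpha,\beta]$. On $[\alpha,y]$ we then have $w-f\geq-2D$, so that $w''\geq-C(1+w')$ by \eqref{lin}--\eqref{coef}. Therefore
\[
1+w'(y)~\geq~(1+R)e^{-Cx^*}~>~1+\frac{2D}{\beta-\alpha}.
\]
It follows that $w'$ has no first zero in $[\alpha,\beta]$. The last estimate thus holds for all $y\in[\alpha,\beta]$, and $w(\beta)>w(\alpha)+2D\geq D$. For the second implication, replace $(w,f)$ by $(-w,-f)$.
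\end{proof}

We now impose the boundary values at the ends of $I_\ve:=[\ve,x^*-\ve]$. Note that $[x_0,2x_0]\subset I_\ve$ when $0<\ve<x_0$.

\begin{lemma}\label{approx}
For every $0<\ve<x_0$, the truncated system has a solution $(V_\ve,p_\ve)$ which equals $(0,1)$ at $\ve$, equals $(B,\theta(x^*))$ at $x^*-\ve$, and satisfies
\begin{equation}\label{bounds}
0\leq V_\ve\leq B,\qquad\thetam\leq p_\ve\leq1,\qquad0\leq V_\ve'\leq M^*\qquad\text{on }I_\ve.
\end{equation}
\end{lemma}

\begin{proof}
{\bf 1.} For $s\in\R^2$, solve the truncated system with $(V,p)(\ve)=(0,1)$ and $(V',p')(\ve)=s$, and set
\[
\Phi(s)~:=~\big(V(x^*-\ve)-B,~p(x^*-\ve)-\theta(x^*)\big).
\]
This map is continuous by {\bf(F1)}. Lemma \ref{over} on $I_\ve$ gives the sign conditions of {\bf(F2)}, so $\Phi$ has a zero. Let $(V,p)$ be the corresponding solution. Lemma \ref{comp} with $\psi=0$ shows that $0\leq V\leq B$ and $\thetam\leq p\leq1$ on $I_\ve$.

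\medskip
{\bf 2.} In particular, $V'\geq0$ at both ends of $I_\ve$. If $V'$ were negative somewhere in $I_\ve$, there would be points $y_1<y_2$ in $I_\ve$ with $V'(y_1)=V'(y_2)=0$ and $V'<0$ between them. Then $V''(y_1)\leq0\leq V''(y_2)$, and \eqref{lin} would give
\[
V(y_1)~\leq~f(y_1)~\leq~f(y_2)~\leq~V(y_2),
\]
although $V$ is strictly decreasing on $[y_1,y_2]$. Hence $V'\geq0$ on $I_\ve$.

\medskip
{\bf 3.} Write the first equation as $aV''=rV-\rho\,(B-V)-H(x,V',p)$. On $[\ve,2x_0]$ we have $\kappa x\leq1/4$, and \eqref{H2} yields
\[
aV''~\geq~-B\rho(2x_0)-L(1/2)+V'/4~\geq~(V'-M_0)/4.
\]
If $V'$ exceeded $M_0$ at a point of $[\ve,x_0]$, it would therefore stay above $M_0$ up to $2x_0$. This is impossible, because $V(2x_0)-V(x_0)\leq B\leq M_0x_0$. Thus $V'\leq M_0$ on $[\ve,x_0]$. On $[x_0,x^*-\ve]$, \eqref{H1} gives $aV''\leq rB+KV'$, so that
\begin{equation}\label{gron}
x~\mapsto~\Big(V'(x)+\frac{rB}{K}\Big)e^{-Kx/a(x_0)}\qquad\text{is non-increasing.}
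\end{equation}
Together with $V'(x_0)\leq M_0$, this proves that $V'\leq M^*$ on $I_\ve$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
{\bf Step 1: the limit.} By \eqref{bounds} and Lemma \ref{over} on $[x_0,2x_0]$, the vectors $(V_\ve,p_\ve,V'_\ve,p'_\ve)(x_0)$ are bounded in $\R^4$. They therefore converge along some sequence $\ve\to0$. By {\bf(F1)}, along this sequence $(V_\ve,p_\ve)$ converges in $C^1_{\rm loc}(]0,x^*[)$ to a $C^2$ solution $(V,p)$ of the truncated system. The limit satisfies the bounds \eqref{bounds} on $]0,x^*[$. In particular $\hat p=p$, so $(V,p)$ solves \eqref{sys}.

The function $xV'(x)$ tends to $0$ at the origin. It also has a limit at $x^*$, since \eqref{gron} persists on $[x_0,x^*[$. Hence $v$ extends continuously to $[0,x^*]$, and \eqref{v0} follows from \eqref{uv} and $V'\leq M^*$.

\medskip
{\bf Step 2: the boundary values.} Fix an endpoint $z\in\{0,x^*\}$ and a component $w\in\{V,p\}$, and let $\ell$ be the value prescribed for $w(z)$ in \eqref{BC}. Denote by $w_\ve$ the same component of $(V_\ve,p_\ve)$, and by $b_\ve,f_\ve$ its coefficients in \eqref{lin}. We first observe that
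\begin{equation}\label{flim}
f_\ve(x)\to\ell\qquad\text{as }x\to z\text{ with }x\in I_\ve,\text{ uniformly in }\ve.
\end{equation}
For $w=V$ this is immediate from {\bf(A2)}. For $w=p$ it follows from {\bf(A1)--(A2)} and the estimates on $I_\ve$
\[
|f_\ve-\theta|~\leq~\frac{r+\lambda+\vmax}{r+\rho},\qquad\qquad
|f_\ve-1|~\leq~\frac{\rho}{r}\quad\text{if }x\leq\frac{c'(0)}{M^*}.
\]
The second one holds because $\tilde v(x,V_\ve'(x))=0$ at such points.

Next, with $\gamma:=r/\kappa\in\,]0,1[$ and $N:=1+4K/(\sigma^2x^*)$, define
\[
\psi_0(x):=x^\gamma,\qquad\psi_{x^*}(x):=(x^*)^N-x^N.
\]
The function $\psi_z$ is positive in $]0,x^*[$ and vanishes at $z$. By \eqref{coef},
\begin{align*}
a\psi_0''+b_\ve\psi_0'&~\leq~\kappa\gamma x^\gamma~=~r\psi_0&&\text{on }]0,x^*[\,,\\
a\psi_{x^*}''+b_\ve\psi_{x^*}'&~=~-Nx^{N-1}\Big(\frac{2Kx}{x^*}+b_\ve\Big)~\leq~0&&\text{on }[x^*/2,x^*[\,.
\end{align*}

Let $\eta>0$. By \eqref{flim} there is $y\in\,]0,x^*[$, independent of $\ve$ and with $|y-z|<x^*/2$, such that $|f_\ve-\ell|\leq\eta$ on the part of $I_\ve$ between $y$ and $z$. For small $\ve$ this part is a compact interval. At its end nearest to $z$ we have $w_\ve=\ell$, and at its other end $y$ we have $|w_\ve-\ell|\leq D$. Apply Lemma \ref{comp} there with $m_1=\ell-\eta$, $m_2=\ell+\eta$ and $\psi=D\psi_z/\psi_z(y)$, and let $\ve\to0$. We obtain
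\[
|w(x)-\ell|~\leq~\eta+D\,\frac{\psi_z(x)}{\psi_z(y)}\qquad\text{for all $x$ strictly between $y$ and $z$}.
\]
Letting $x\to z$ and then $\eta\to0$ shows that $w(x)\to\ell$. Thus $(V,p)$ extends continuously to $[0,x^*]$ and satisfies \eqref{BC}.
\end{proof}

\begin{remark}
As in \cite{CGN}, ``increasing'' means $V'\geq0$, but in fact $V'>0$ in $]0,x^*[$. Indeed, if $V'(y)=0$ then $V''(y)=0$, and \eqref{lin} gives $V(y)=f(y)<B$. Since $f$ is non-decreasing, \eqref{lin} also shows that $h:=V-V(y)+V'\geq0$ satisfies an inequality $h'\leq Ch$ on each compact subinterval of $[y,x^*[$. As $h(y)=0$, this forces $V\equiv V(y)$ on $[y,x^*[$, contrary to $V(x^*)=B$.
\end{remark}

\subsection{Regularity near $x^*$}

The following example plays no part in the proof. It shows that the regularity in \cite[Theorem 3.1]{CGN} cannot be understood as $C^2$ on the closed interval.

\begin{proposition}\label{example}
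Let $x^*=1$, let $L,c$ satisfy {\bf(A3)}, and take
\[
\rho(x)=\frac x{1-x},\qquad\theta(x)=\frac{1+\sqrt{1-x}}2.
\]
These data satisfy all the assumptions of \cite{CGN}, but no solution $(V,p):[0,1]\to[0,B]\times[\thetam,1]$ of \eqref{sys}--\eqref{BC} has $p\in C^2([0,1])$.
\end{proposition}

\begin{proof}
Both functions are smooth on $[0,1[$ and satisfy {\bf(A1)--(A2)}. Suppose that $p\in C^2([0,1])$. Since $v$ and $H_\xi$ are bounded, the second equation of \eqref{sys} shows that $\rho\,(\theta-p)$ is bounded. However, $p(x)=\frac12+O(1-x)$, and so
\[
\rho(x)\,[\theta(x)-p(x)]~=~\frac{x}{2\sqrt{1-x}}+O(1)~\longrightarrow~+\infty\qquad\text{as }x\to1.\qedhere
\]
\end{proof}

\end{document}
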